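\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\St}[3]{\mathrm{St}_{#1,#2,#3}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Global uniqueness of the Riemannian center of mass on Stiefel manifolds, their quotients and compact symmetric spaces}
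\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that on every compact symmetric space, data lying less than halfway from a base point to its cut locus have exactly one Riemannian center of mass. The factor one half is sharp in every direction. On a Grassmann manifold, the condition is that the {\it largest} principal angle to a common subspace be less than $\pi/4$, where the classical theory bounds the Euclidean norm of all the angles. The proof extends geodesics holomorphically to the complex crown of a compact group. For Stiefel and flag manifolds, with any metric in the family containing the embedded and canonical metrics, we prove global uniqueness in a spectral-norm ball whose radius does not depend on the dimensions. There the usual gradient iteration converges to the global center at a dimension-free rate. We also determine the metrics in the family for which linearly independent real frames always have a unique center, however far apart they are.

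\medskip\noindent{\bf Mathematics Subject Classification} 53C35 $\cdot$ 53C22 $\cdot$ 62R30 $\cdot$ 65K10 $\cdot$ 32M05
\end{abstract}

\section{Introduction}

Orthonormal frames, subspaces and flags occur as data in statistics and computer vision, and the intrinsic way to average them is the Riemannian center of mass, the minimizer of the mean square distance \cite{Karcher,Pennec,CV}. The Stiefel manifold of $p$-frames carries a family of metrics \cite{HMS}, with a parameter $\alpha>0$, that includes the embedded and canonical metrics of \cite{EAS}. Nguyen \cite{Nguyen} gave low-rank geodesic formulas and a logarithm algorithm for this family and its flag quotients, and used them to compute centers of mass by a gradient iteration. He restricted attention to local minima for a small cluster of data. This leaves the question of when the center is well defined, and when the computed point is the global minimizer.

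The standard answer is due to Karcher \cite{Karcher}, Kendall \cite{Kendall} and, in its final form, Afsari \cite{Afsari}. The center is unique if the data lie in a ball of radius less than $\frac12\min(\mathrm{inj},\pi/\sqrt{\kappa_{\max}})$, where $\mathrm{inj}$ is the injectivity radius and $\kappa_{\max}$ bounds the sectional curvature. Balls of this kind are also the setting for the convergence theory in \cite{ATV} and for statistics on Stiefel manifolds in \cite{CV}. Almost every finite sample has a unique center \cite{AM}, but that fact neither locates the center nor excludes other local minima.

On Stiefel and Grassmann manifolds the classical radius is at most $\pi/2$, while the diameter grows like $\sqrt p$ for $n\geq 2p$. A typical column of a frame is thus allowed to move by only $O(p^{-1/2})$. On a Grassmann manifold the radius cannot be increased, so any improvement has to replace the ball by a set of a different shape.

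We find such a set for all compact symmetric spaces: it is the region reached by going {\it halfway to the cut locus} in each direction (Theorem~\ref{thm:sym}). Data in this region have a unique center, which is nondegenerate and is the only critical point in the region. A simple modification of the gradient iteration finds it. Every pair of opposite boundary points has more than one center. The region extends to half the diameter. For a sphere it is the familiar hemisphere. For the orthogonal and unitary groups it consists of the matrices with spectrum in the open right half-plane, and for a Grassmann manifold, of the subspaces with all principal angles less than $\pi/4$.

Convex regions of this shape have been studied in Grassmann manifolds by Jost and Xin \cite{JX}. Convexity alone does not give a unique center, as Kendall's example \cite{Propeller} shows. In a hemisphere one can use special auxiliary functions \cite{JK,Kendall}, and we use complex analysis in their place. Moving toward a data point along geodesics extends to a holomorphic self-map of the {\it complex crown} of Akhiezer and Gindikin \cite{AG}. Cauchy's estimate then forbids unstable critical points. Contraction arguments for the mean of positive definite matrices \cite{LP}, and the geometric mean of two matrices with positive definite real part \cite{Drury}, are earlier ideas in the same direction.

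General Stiefel and flag manifolds are not symmetric, and the Stiefel distance has no closed form \cite{WL}. We prove that for every $\alpha$ they still have a unique global center for data in a {\it spectral-norm} ball of radius depending only on $\alpha$ (Theorem~\ref{thm:flag}). For $n\geq 2p$ this ball reaches a fixed fraction of the diameter. The iteration used in \cite{Nguyen} converges to the global center, with a rate governed by the square of the spectral radius of the data. The closest earlier work we know is by Grove, Karcher and Ruh \cite{GKR}, who used an operator norm to obtain a local center of mass on compact groups with dimension-free constants. Finally, for $\alpha\geq1$, frames whose columns are jointly independent have a unique center with no clustering assumption. This fails for every $\alpha<1$ (Theorem~\ref{thm:thin}).

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:crown} contains the holomorphic argument, which we apply to symmetric spaces in Section~\ref{sec:sym}. Section~\ref{sec:flag} treats Stiefel and flag manifolds, and Section~\ref{sec:thin} treats independent frames. These two sections do not depend on Sections~\ref{sec:crown} and~\ref{sec:sym}.

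\section{Notations and background}\label{sec:notation}

Let $\rM$ be a compact connected Riemannian manifold with distance $d$, and let $\mu$ be a probability measure on it. A {\it center of mass} of $\mu$ is a global minimizer of
$$F(x)=\frac12\int d(x,y)^2\,d\mu(y).$$
The {\it injectivity domain} $\cU_x\subset T_x\rM$ is the open set of vectors $\eta$ such that $\Exp_x t\eta$ is minimizing on $[0,1+\epsilon]$ for some $\epsilon>0$. Its boundary is mapped onto the cut locus. If the support of $\mu$ lies in $\Exp_x\cU_x$, then $F$ is smooth near $x$ and $\grad F(x)=-\int\Log_xy\,d\mu(y)$. The {\it gradient iteration} of \cite{Pennec,Nguyen} is
\begin{equation}\label{eq:iter}
X_{k+1}=\Exp_{X_k}\int\Log_{X_k}y\,d\mu(y).
\end{equation}
The centers of two points of equal weight are exactly the midpoints of the minimizing geodesics joining them.

Let $\KK$ be $\R$ or $\C$, and let $\ft$ be the transpose or the conjugate transpose accordingly. For matrices we write $\langle a,b\rangle=\operatorname{Re}\operatorname{Tr}a^\ft b$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Let $\mathrm U_n=\{x\in\KK^{n\times n}:x^\ft x=I\}$. The Stiefel manifold $\St{\KK}{p}{n}=\{Y\in\KK^{n\times p}:Y^\ft Y=I\}$ is given the metric
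\begin{equation}\label{eq:metric}
|\eta|^2=\|\eta\|_F^2+(\alpha-1)\|Y^\ft\eta\|_F^2,\qquad\alpha>0.
\end{equation}
It is the embedded metric for $\alpha=1$ and the canonical metric for $\alpha=\frac12$. For a partition $p=d_1+\dots+d_q$, the {\it flag manifold} is the quotient by $\mathrm U_{d_1}\times\dots\times\mathrm U_{d_q}$, with the quotient metric. Its tangent vectors are represented by those $\eta$ for which the diagonal blocks of $Y^\ft\eta$ vanish. The case $q=1$ is the Grassmann manifold. In Sections~\ref{sec:flag} and~\ref{sec:thin} we assume $n>p$ for Stiefel manifolds, so that they are connected.

We treat all these manifolds at once as follows. For a flag manifold, let $\cD\subset\KK^{n\times n}$ be the space of block-diagonal matrices with blocks of sizes $d_1,\dots,d_q,n-p$. For a Stiefel manifold, let $\cD$ be the space of matrices $\diag(0_p,*)$. Let $\Delta$ be the orthogonal projection onto $\cD$; it does not increase $\|\cdot\|_2$. The manifold is $\mathrm U_n/H$ with $H=\mathrm U_n\cap(I+\cD)$. At $x=[Y\ Y_\perp]$, the tangent vector $\eta=YA+Y_\perp R$ corresponds to an element $\xi$ of $\fm=\{\xi:\xi^\ft=-\xi,\ \Delta\xi=0\}$, and we set
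$$\xi=\begin{bmatrix}A&-R^\ft\\R&0\end{bmatrix},\qquad
\hat\xi=\begin{bmatrix}2\alpha A&-R^\ft\\R&0\end{bmatrix},\qquad
E(\xi)=\exp(\hat\xi)\exp(\xi-\hat\xi).$$
Then $|\xi|^2:=|\eta|^2=\frac12\langle\hat\xi,\xi\rangle$ and $\|\eta\|_2\leq\|\xi\|_2\leq2\|\eta\|_2$. By the geodesic formula of \cite{HMS,Nguyen}, the geodesic with this initial velocity is $xE(t\xi)H$.

Put $g(t)=E(t\xi)$ and $D=\xi-\hat\xi=\diag((1-2\alpha)A,0)$. Differentiating gives $\xi_t:=g^{-1}\dot g=e^{-tD}\xi e^{tD}$. Since $D$ commutes with $\diag(A,0)$,
\begin{equation}\label{eq:momentum}
\xi_t\in\fm,\qquad\|\xi_t\|_2=\|\xi\|_2,\qquad g(t)\,\hat\xi_t\,g(t)^{-1}=\hat\xi.
\end{equation}
In particular $\|E(\xi)-I\|_2\leq\|\xi\|_2$.

\section{The complex crown of a compact group}\label{sec:crown}

In this section $G$ is a compact, connected, simply connected Lie group with a bi-invariant metric and Lie algebra $\fg$. Its injectivity domain at the identity is $\{Z\in\fg:\|\ad Z\|_2<2\pi\}$. The image of half this domain is
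$$\BB=\{\exp Z:Z\in\fg,\ \|\ad Z\|_2<\pi\}.$$
Let $G_\C$ be the complexification, and let $z\mapsto z^*$ be the antiholomorphic anti-automorphism that equals inversion on $G$. Let $i\fh$ be a Cartan subalgebra of $\fg$, so that the roots $\beta$ are real on $\fh$. Fix a positive system, with unipotent subgroups $N^\pm$. The {\it crown} is
$$\Xi=\{g\,e^{i\theta}g^*:g\in G_\C,\ \theta\in\Omega\},\qquad\Omega=\{\theta\in\fh:|\beta(\theta)|<\pi\text{ for all }\beta\}.$$
It contains $\BB$ and is invariant under conjugation by $G$. We use two published results. Both hold for all symmetric spaces of noncompact type, and we state them for $G_\C/G\cong\{gg^*\}$. The identification doubles $\theta$, which is why the usual bound $\pi/2$ becomes $\pi$.

\begin{enumerate}
\item[(C1)] (\cite{AG}; see also \cite{KS}.) The set $\Xi$ is open in $G_\C$, and $(g,Z)\mapsto g\exp(Z)g^*$ induces a diffeomorphism from $G_\C\times_G\{Z\in\fg:\|\ad Z\|_2<\pi\}$ onto $\Xi$. In particular each $z\in\Xi$ determines a unique dominant $\theta(z)\in\Omega$, continuous in $z$.
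\item[(C2)] (The complex convexity theorem \cite{GK}, with \cite{Huck}.) There is a holomorphic map $b:\Xi\to\fh_\C$ such that $z\in N^-\exp(b(z))N^+$, and $\Imag b(z)$ lies in the convex hull of the Weyl orbit of $\theta(z)$. In particular $\Imag b(z)\in\Omega$.
\end{enumerate}

Put $\phi(z)=\max_\beta\beta(\theta(z))$, and $\Xi_c=\{z\in\Xi:\phi(z)\leq c\}$ for $0\leq c<\pi$.

\begin{lemma}\label{lem:functions}
At each point of $\Xi$, the differentials of the holomorphic functions on $\Xi$ with bounded imaginary part span the cotangent space. Each $\Xi_c$ is path connected and closed in $G_\C$.
\end{lemma}
\begin{proof}
Take an irreducible representation with regular highest weight $\lambda$, a $G$-invariant Hermitian product $(\cdot,\cdot)$, and a unit highest weight vector $v$. For $k\in G$ put $u_k(z)=\lambda(b(k^{-1}zk))$. By (C2), $u_k$ is holomorphic with bounded imaginary part, and
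$$e^{u_k(z)}=(zkv,kv).$$
Suppose every $du_k$ vanishes on a tangent vector $zZ$. Since $G_\C v=\C^\times Gv$, we have $(zZgv,gv)=0$ for all $g\in G_\C$. The function $(zZgv,g'v)$ is holomorphic in $g$, antiholomorphic in $g'$ and zero on the diagonal, so it vanishes identically. Hence $Z$ acts as zero, and $Z=0$ because $\lambda$ is regular.

The set $\Xi_c$ is a continuous image of the product of $G_\C$ with a compact convex set of $\theta$'s, so it is path connected. On that compact set, $|(e^{i\theta}kv,kv)|\geq m>0$ for all $k\in G$. Therefore $z=ge^{i\theta}g^*\in\Xi_c$ satisfies
$$|(zkv,kv)|\geq m\,|g^*kv|^2\quad\text{for all }k\in G.$$
The vectors $kv$ span the representation, which has finite kernel and closed image in the special linear group. So $g$ stays in a compact set when $z$ does, and $\Xi_c$ is closed.
\end{proof}

Let $\cS$ be the set of $Z\in\fg_\C$ such that all eigenvalues of $\ad Z$ have imaginary part in $(-2\pi,2\pi)$. The second part of the next lemma is a version, for general $G$, of the bound on the eigenvalue phases of a product of two sectorial matrices \cite{Phases}.

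\begin{lemma}\label{lem:log}
The map $\exp:\cS\to\exp\cS$ is biholomorphic; denote its inverse by $\log$. For all $z,w\in\Xi$ we have $z^{-1}w\in\exp\cS$.
\end{lemma}
\begin{proof}
On $\cS$ no eigenvalue of $\ad Z$ is a nonzero multiple of $2\pi i$, so $\exp$ is locally biholomorphic. Suppose $\exp Z=\exp Z'$ with $Z,Z'\in\cS$. The curve $\Ad(\exp tZ')Z$ has constant exponential, so it is constant, and $[Z,Z']=0$. Then $\exp(Z-Z')=1$, so $Z$ and $Z'$ have the same nilpotent part. After a conjugation, their semisimple parts lie in $\fh_\C$ and differ by $2\pi i$ times an element of the coroot lattice. Their imaginary parts lie in $2\Omega$, which is the interior of a fundamental domain for $2\pi$ times that lattice. Hence $Z=Z'$.

For the second claim, conjugate $z$ and $w$ by an element of $G$ so that $z^{-1}w\in\tau N^+$ with $\tau\in\exp\fh_\C$. By (C2) and the uniqueness of the factorization in $N^-\exp(\fh_\C)N^+$, we have $\tau=\exp(b(w)-b(z))$. Also $\Imag(b(w)-b(z))\in2\Omega$. The semisimple part of $z^{-1}w$ is conjugate to $\tau$, so it equals $\exp Z_s$ with $Z_s\in\cS$ semisimple. Write the unipotent part as $\exp Z_n$ with $Z_n$ nilpotent. Then $\Ad(\exp Z_s)Z_n=Z_n$, which forces $[Z_s,Z_n]=0$ because $Z_s\in\cS$. Thus $z^{-1}w=\exp(Z_s+Z_n)$ with $Z_s+Z_n\in\cS$.
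\end{proof}

The key fact is that the crown is convex for these complex geodesics.

\begin{proposition}\label{prop:convex}
For $w\in\Xi$ and $0\leq t\leq1$, the formula
$$\sigma_w^t(z)=z\exp\bigl(t\log(z^{-1}w)\bigr)$$
defines a holomorphic map of $\Xi$ into itself.
\end{proposition}
\begin{proof}
We first show that $\phi$ is convex along every segment $z(t)=z_0\exp(tZ)$, $0\leq t\leq 1$, $Z\in\fg_\C$, that lies in $\Xi$. The singular elements of $\fg$ form a finite union of submanifolds of codimension at least three. By (C1), so do the points of $\Xi$ where $\theta(z)$ lies on a wall. A generic small change of $z_0$ makes the segment miss these points. By continuity we may assume it does, and write locally $z(t)=ge^{i\theta}g^*$, with $g(t)$ and the dominant $\theta(t)$ smooth.

Put $\zeta=g^{-1}\dot g$. Then
$$Z=z^{-1}\dot z=\Ad(g^*)^{-1}U,\qquad U=\Ad(e^{-i\theta})\zeta+i\dot\theta+\zeta^*.$$
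Since $Z$ is constant, $\dot U=[\zeta^*,U]$. Decompose $\zeta=\zeta_0+\sum_\beta\zeta_\beta$ into its Cartan and root components. We have $[\zeta_\beta,\zeta_\beta^*]=|\zeta_\beta|^2\beta^\sharp$, where $\beta^\sharp\in\fh$ is dual to $\beta$. The Cartan component of $U$ is $\zeta_0+\zeta_0^*+i\dot\theta$, with $\zeta_0+\zeta_0^*\in\fh$. That of $[\zeta^*,U]$ is $-\sum_\beta e^{-i\beta(\theta)}|\zeta_\beta|^2\beta^\sharp$. Taking imaginary parts,
\begin{equation}\label{eq:theta}
\ddot\theta=\sum_{\beta>0}\bigl(|\zeta_\beta|^2+|\zeta_{-\beta}|^2\bigr)\sin\beta(\theta)\;\beta^\sharp.
\end{equation}
All the sines are positive. So $\lambda(\theta(t))$ is convex for every dominant $\lambda$. The function $\phi$ is the maximum of these over the highest roots of the simple factors, and is therefore convex.

Now let $z,w\in\Xi_c$, and join $z$ to $w$ by a path $w_s$ in $\Xi_c$. By Lemma~\ref{lem:log}, the segment $t\mapsto\sigma^t_{w_s}(z)$ is defined in $G_\C$ and depends continuously on $s$. The set of $s$ for which it lies in $\Xi$ is open and contains $0$. For such $s$ the segment lies in $\Xi_c$, by the convexity of $\phi$. So this set is also closed, by Lemma~\ref{lem:functions}. It follows that $\sigma_w^t(z)\in\Xi$. The map is holomorphic by Lemma~\ref{lem:log}.
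\end{proof}

For $x,y\in\BB$, the element $Z=\log(x^{-1}y)$ lies in $\fg$, because $-Z^*\in\cS$ has the same exponential. So $Z$ belongs to the injectivity domain and $\Log_xy=xZ$. The Hessian of $\frac12d(\cdot,y)^2$ at $x$ acts as
\begin{equation}\label{eq:hess}
s\cot s\quad\text{on the eigenspace of }-\tfrac14(\ad Z)^2\text{ with eigenvalue }s^2,\quad 0\leq s<\pi,
\end{equation}
with the value $1$ at $s=0$. These numbers can be arbitrarily negative, so $F$ need not be convex on $\BB$. Nevertheless it has no unstable critical point there.

\begin{proposition}\label{prop:hess}
Let $\mu$ be a probability measure on $G$ with support in $\BB$. At every critical point $x\in\BB$ of $F$, the Hessian $S$ satisfies $0\prec S\preceq I$.
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:hess}. By Carath\'eodory's theorem, some finitely supported measure on the support of $\mu$ has the same gradient and Hessian at $x$. So assume $\mu$ has positive weights $w_1,\dots,w_N$ at $y_1,\dots,y_N\in\BB$.

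The holomorphic vector field $V(z)=z\sum_jw_j\log(z^{-1}y_j)$ on $\Xi$ extends $-\grad F$. It vanishes at $x$, and its linearization there is the complexification of $-S$. For $0<h\leq1$, the map
$$\Sigma_h=\sigma_{y_N}^{hw_N}\circ\dots\circ\sigma_{y_1}^{hw_1}$$
sends $\Xi$ holomorphically into itself, by Proposition~\ref{prop:convex}. In a chart at $x$ it has the form $z+hV(z)+O(h^2)$. For fixed $T>0$, the $m$-th iterate $\Sigma_{T/m}^m$ therefore converges to the time $T$ flow of $V$, uniformly on some neighborhood of $x$. The maps are holomorphic, so their differentials at $x$ converge to $e^{-TS}$.

Let $u$ be holomorphic on $\Xi$ with $|\Imag u|\leq1$. Each $u\circ\Sigma_{T/m}^m$ has the same two properties. By Cauchy's estimate on a fixed ball around $x$, its differential at $x$ is bounded by a constant independent of $m$ and $T$. In the limit, $du_x\circ e^{-TS}$ is bounded for $T>0$. By Lemma~\ref{lem:functions}, $e^{-TS}$ is bounded, so $S\succeq0$.

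Suppose $\langle Sv,v\rangle=0$ for some $v\neq0$, and put $Z_j=\log(x^{-1}y_j)$. By \eqref{eq:hess}, $[Z_j,v]\neq0$ for some $j$. Replace each $y_j$ by $x\exp((1+\epsilon)Z_j)$, which is still in $\BB$ for small $\epsilon>0$. The point $x$ remains critical. As $s\cot s$ is strictly decreasing on $[0,\pi)$, the new Hessian is negative on $v$. This contradicts what we have just proved.
\end{proof}

\section{The center of mass on Grassmann manifolds and other symmetric spaces}\label{sec:sym}

\subsection{Folding the manifold}

Let $\rM$ be a compact connected Riemannian symmetric space and $o\in\rM$. Let $\tilde\rM$ be the universal cover, with a point $\tilde o$ over $o$. We recall some standard facts \cite[Chapter VII]{Helgason}, \cite{Sakai}.

Let $K$ be the identity component of the isotropy group, and $\fa\subset T_o\rM$ the tangent space of a maximal flat torus. Every tangent vector at $o$ is $K$-conjugate to a vector in $\fa$. Let $W$ be the Weyl group and $\Gamma=\{\theta\in\fa:\Exp_o\theta=o\}$ the unit lattice. Then
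$$d(o,\Exp_o\theta)=\dist(\theta,\Gamma),\qquad\cU_o=K\cdot\mathcal V,$$
where $\mathcal V$ is the open Voronoi cell of $\Gamma$ at $0$. We normalize the restricted roots $\beta$ so that the nonzero eigenvalues of the Jacobi operator of $\theta$ are of the form $\beta(\theta)^2$. The reflections in the hyperplanes $\beta=j\pi$, $j\in\mathbb Z$, belong to $W\ltimes\Gamma$. In particular $|\beta|<\pi$ on $\mathcal V$.

Call $\theta$ regular if $\sin\beta(\theta)\neq0$ for all $\beta$. The points $k\Exp_o\theta$ with $\theta$ regular form an open set whose complement has codimension at least two. On both $\rM$ and $\tilde\rM$, the metric pulls back under $(k,\theta)\mapsto k\Exp\theta$ to
\begin{equation}\label{eq:polar}
|d\theta|^2+\sum_{\beta>0}\sin^2\beta(\theta)\,|(k^{-1}dk)_\beta|^2 .
\end{equation}
For $0<c<1$, put
$$B=\Exp_o\bigl(\tfrac12\cU_o\bigr),\qquad B_c=\Exp_o\bigl(\tfrac c2\,\overline{\cU_o}\bigr).$$
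The sets $B_c$ are compact and connected, and their interiors exhaust $B$.

\begin{lemma}\label{lem:fold}
There is a $1$-Lipschitz retraction $P:\rM\to B_c$. If $y$ is an interior point of $B_c$ and $d(Px,y)=d(x,y)$, then every minimizing geodesic from $y$ to $x$ lies in $B_c$.
\end{lemma}
\begin{proof}
Consider the convex function on $\fa$
$$\psi(s)=\max_{\gamma\in\Gamma}\Bigl(\tfrac12\langle s,\gamma\rangle-\tfrac18|\gamma|^2\Bigr).$$
Let $s(\theta)$ be the unique solution of $\theta\in s+\partial\psi(s)$. Since $\partial\psi$ is monotone, the map $\theta\mapsto2s(\theta)-\theta$ is $1$-Lipschitz. It commutes with $W$. It is $\Gamma$-periodic, because $\partial\psi(s+\gamma/2)=\partial\psi(s)+\gamma/2$. It is the identity on $\frac12\overline{\mathcal V}$, where $\psi$ attains its minimum $0$. Let $f$ be this map followed by the nearest point projection onto $\frac c2\overline{\mathcal V}$.

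Apply the Lipschitz bound for $f$ to $\theta$ and its reflection in $\beta=j\pi$. Their images are reflections of each other in $\beta=0$, so $|\beta(f(\theta))|\leq|\beta(\theta)-j\pi|$ for every $j$. Hence
\begin{equation}\label{eq:sine}
|\sin\beta(f(\theta))|\leq|\sin\beta(\theta)|.
\end{equation}
For regular $\theta$, define $P(k\Exp_o\theta)=k\Exp_of(\theta)$. To see that this is well defined, suppose $k\Exp_o\theta'=\Exp_o\theta$. The torus $\Exp_o\fa$ is the exponential of the normal space to the $K$-orbit at each of its regular points, so $k$ preserves the torus. Thus $k$ acts on $\fa$ as some $w\in W$, with $\theta-w\theta'\in\Gamma$, and $f(\theta)=wf(\theta')$.

By \eqref{eq:polar} and \eqref{eq:sine}, $P$ does not increase the length of curves in the regular set. The complement has codimension at least two, so $P$ extends to a $1$-Lipschitz map on $\rM$. It is a retraction onto $B_c$.

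Finally, let $\gamma:[0,1]\to\rM$ be a minimizing geodesic from $y$ to $x$. The curve $P\circ\gamma$ has speed at most $d(x,y)$ and joins two points at that distance. So it is a geodesic. It agrees with $\gamma$ near $0$, hence everywhere.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:sym}
Let $\rM$ be a compact connected symmetric space, $o\in\rM$, and $B=\Exp_o(\frac12\cU_o)$. Let $\mu$ be a probability measure with support in $B$.
\begin{enumerate}
\item The measure $\mu$ has exactly one center of mass in $\rM$. It lies in $B$ and is the only critical point of $F$ in $B$. The Hessian of $F$ there is positive definite.
\item If the interior of $B_c$ contains the support of $\mu$, then the iteration
$$X_{k+1}=P\Bigl(\Exp_{X_k}\int\Log_{X_k}y\,d\mu(y)\Bigr)$$
converges linearly to the center from every $X_0\in B_c$.
\item For every $\eta$ on the boundary of $\cU_o$, the two points $\Exp_o(\pm\eta/2)$, with equal weights, have more than one center of mass.
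\end{enumerate}
\end{theorem}
\begin{proof}
Fix $c$ as in part 2. For $y$ in the support, $d(Px,y)\leq d(x,y)$, so $F(Px)\leq F(x)$. If $x$ is a center of mass, then $d(Px,y)=d(x,y)$ for some such $y$, and $x\in B_c$ by Lemma~\ref{lem:fold}. The same lemma, with $c$ close to $1$, shows that every minimizing geodesic between two points of $B$ lies in $B$.

Identify $B$ with its lift $\Exp_{\tilde o}(\frac12\cU_o)$. The space $\tilde\rM$ is the product of some $\R^l$ with a simply connected symmetric space of compact type. The Cartan embedding $\Exp_{\tilde o}Z\mapsto\exp2Z$ realizes the second factor as a totally geodesic submanifold of a compact simply connected group $G$. It is isometric for a suitable bi-invariant metric. Since $|\beta|<\pi/2$ on $\frac12\mathcal V$, it places $B$ inside $\R^l\times\BB$.

A minimizing geodesic between two points of $B$ thus becomes a geodesic of $\R^l\times G$ whose $G$-component $x\exp(tZ)$ stays in $\BB$. By Lemma~\ref{lem:log}, $\log\exp(tZ)$ is defined for $0\leq t\leq1$. It equals $tZ$ on a nonempty open and closed set of $t$'s, hence for all $t$. So the geodesic is minimizing in $\R^l\times G$, and does not reach the cut locus. The distance on $B\times B$ is therefore the ambient one, and its square is smooth.

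It follows that $F|_B$ is the restriction of the corresponding function on $\R^l\times G$, whose gradient is tangent to $B$. That function is the sum of a Euclidean term and a term on $G$. By Proposition~\ref{prop:hess}, the Hessian at every critical point of $F$ in $B$ satisfies $0\prec S\preceq I$.

Let $\mathcal T:B_c\to B_c$ be the continuous map in part 2. The curvature of $\rM$ is nonnegative, so Toponogov's theorem gives $d(\Exp_xu,y)\leq|u-\Log_xy|$. Taking $u=-\grad F(x)$, squaring and integrating, we get
$$F(\mathcal Tx)\leq F(x)-\tfrac12|\grad F(x)|^2.$$
So every orbit of $\mathcal T$ accumulates at a critical point $x_*\in B_c$. At any such critical point, the differential of $x\mapsto\Exp_x(-\grad F(x))$ is $I-S$, which has norm less than $1$. As $P$ is $1$-Lipschitz and fixes $x_*$, we have $d(\mathcal Tx,x_*)\leq r\,d(x,x_*)$ near $x_*$, for some $r<1$. Thus every orbit converges linearly to a critical point, and each critical point has a nonempty open basin in $B_c$. Since $B_c$ is connected, there is only one critical point in it. As $c$ may be taken arbitrarily close to $1$, parts 1 and 2 follow.

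For part 3 we may assume $\eta$ lies on the boundary of $\mathcal V$. Then $|\eta-\gamma|=|\eta|=\dist(\eta,\Gamma)$ for some nonzero $\gamma\in\Gamma$. In the flat torus, the geodesics from $\Exp_o(-\eta/2)$ with velocities $\eta$ and $\eta-\gamma$ both end at $\Exp_o(\eta/2)$, and both are minimizing in $\rM$. Their midpoints are $o$ and $\Exp_o(-\gamma/2)$. These are distinct, since $|\eta-\gamma/2|<|\eta|$ shows $\gamma/2\notin\Gamma$.
\end{proof}

For the real or complex Grassmann manifold with $p\leq n/2$, we have $\fa=\R^p$ and $\Gamma=\pi\mathbb Z^p$, and the coordinates are principal angles. So $B$ is the set of subspaces whose principal angles $\theta_j$ to $o$ satisfy
$$\max_j\theta_j<\pi/4,$$
whereas the ball in \cite{Afsari} is $(\sum_j\theta_j^2)^{1/2}<\pi/4$. The map $P$ keeps the principal vectors in $o$ and the planes of rotation, and replaces $\theta_j$ by $\min(\theta_j,\frac\pi2-\theta_j,\frac{c\pi}4)$. It costs one SVD. For $\mathrm{SO}(n)$ and $\mathrm U(n)$ with the Frobenius metric and $o=I$, the set $B$ is $\{x:x+x^\ft\succ0\}$.

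\section{The center of mass on Stiefel and flag manifolds}\label{sec:flag}

\subsection{A global lower bound for the square distance}

Let $\rM=\mathrm U_n/H$ be a Stiefel or flag manifold, and put $\kappa=\min(\alpha,\frac12)$. By the polar decomposition of the diagonal blocks, every point of $\rM$ has a representative $v\in\mathrm U_n$ with $\Delta v\succeq0$. The next lemma bounds the square distance from below {\it on the whole manifold}, by its tangent affine function at the base point plus a positive term.

\begin{lemma}\label{lem:lower}
Let $\xi\in\fm$ with $\|\xi\|_2\leq\kappa/5$ and $\|\hat\xi\|_2\leq\kappa/5$. For every $v\in\mathrm U_n$ with $\Delta v\succeq0$,
\begin{equation}\label{eq:lower}
d\bigl(vH,E(\xi)H\bigr)^2\geq|\xi|^2-\langle\hat\xi,v-I\rangle+\frac\kappa8\|v-I\|_F^2 .
\end{equation}
Moreover, $E(t\xi)H$ is the only minimizing geodesic from $H$ to $E(\xi)H$.
\end{lemma}
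\begin{proof}
Let $g(t)=E(t\xi)$ and $a=v-I$. Take a minimizing geodesic from $vH$ to $g(1)H$, and lift it to a curve $v(t)$ with $v(0)=v$ and $v^{-1}\dot v\in\fm$. Then $v(1)=g(1)h$ with $h\in H$. Put
$$\delta=v^{-1}\dot v-\xi_t,\qquad Q=vg^{-1},\qquad e^2=\int_0^1\|\delta\|_F^2\,dt.$$
We have $Q^\ft\dot Q=g\delta g^{-1}$, so $\|\dot Q\|_F=\|\delta\|_F$. Also $|\delta|^2\geq\kappa\|\delta\|_F^2$. Expanding the energy and using \eqref{eq:momentum},
\begin{align*}
d(vH,g(1)H)^2-|\xi|^2&=\int_0^1\bigl(|\delta|^2+\langle\hat\xi_t,\delta\rangle\bigr)dt\\
&\geq\kappa e^2+\langle\hat\xi,Q(1)-Q(0)\rangle+\int_0^1\langle\hat\xi,(Q-I)^\ft\dot Q\rangle\,dt .
\end{align*}
Now $Q(1)-I=g(1)(h-I)g(1)^{-1}$, and $h-I\in\cD$ is orthogonal to $\hat\xi_1\in\fm$. So the middle term is $-\langle\hat\xi,a\rangle$. Since $\|Q(t)-I\|_F\leq\|a\|_F+\int_0^t\|\dot Q\|_F$, the last integral is at most
$$\tfrac\kappa5\bigl(\|a\|_F\,e+\tfrac12e^2\bigr)$$
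in absolute value.

It remains to bound $\|a\|_F$. The blocks $v_{jj}$ of $\Delta v$ satisfy $0\preceq v_{jj}\preceq I$. Hence
$$\|\Delta a\|_F^2\leq\sum_j\operatorname{Tr}(I-v_{jj})\leq\operatorname{Re}\operatorname{Tr}(I-v)=\tfrac12\|a\|_F^2,$$
and the Frobenius distance from $a$ to $\cD$ is at least $\|a\|_F/\sqrt2$. On the other hand, $g(1)^{-1}ag(1)$ is within $e$ of $h-I\in\cD$. It is also within $2\|g(1)-I\|_2\|a\|_F\leq\|a\|_F/5$ of $a$. Thus $(\frac1{\sqrt2}-\frac15)\|a\|_F\leq e$, which gives $\|a\|_F\leq2e$. Altogether,
$$d(vH,g(1)H)^2\geq|\xi|^2-\langle\hat\xi,a\rangle+\tfrac\kappa2e^2,$$
and \eqref{eq:lower} follows. For $v=I$ this forces $e=0$, so the minimizing geodesic is $g(t)H$.
\end{proof}

The lemma gives a test for a computed center. If the data are reached from it by vectors that average to zero and satisfy the two spectral bounds, then the linear terms in \eqref{eq:lower} cancel, and it is the unique global center. For the embedded metric we can give the best constant in this test.

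\begin{proposition}\label{prop:embedded}
Let $\alpha=1$ and $X\in\St{\KK}{p}{n}$. Let $\eta_1,\dots,\eta_N$ be tangent vectors at $X$ with $\|\eta_j\|_2<\pi/2$ and $\sum_jw_j\eta_j=0$, for positive weights $w_j$. Then $X$ is the unique center of mass of the points $\Exp_X\eta_j$.
\end{proposition}
\begin{proof}
Let $Y(t)=\Exp_Xt\eta$ with $\|\eta\|_2<\pi/2$. Then $\ddot Y=-YS$, where $S=\dot Y^\ft\dot Y$ has $\|S\|_2=\|\eta\|_2^2$ for all $t$ \cite{EAS,Nguyen}. Write a minimizing geodesic from another point $X'$ to $Y(1)$ as $Y+\varphi$. Then $\varphi(1)=0$ and $Y^\ft\varphi+\varphi^\ft Y=-\varphi^\ft\varphi$. Integrating by parts,
$$d(X',Y(1))^2=|\eta|^2-2\langle\eta,X'-X\rangle+\int_0^1\bigl(\|\dot\varphi\|_F^2-\langle\varphi S,\varphi\rangle\bigr)dt .$$
The integral is positive, since $\int\|\dot\varphi\|_F^2\geq\frac{\pi^2}4\int\|\varphi\|_F^2$ and $\varphi(0)\neq0$. Averaging gives $F(X')>\frac12\sum_jw_j|\eta_j|^2\geq F(X)$.
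\end{proof}

Two antipodal points on a sphere show that $\pi/2$ cannot be increased.

\subsection{Uniqueness and convergence of the gradient iteration}

\begin{theorem}\label{thm:flag}
For every $\alpha>0$ there are constants $\rho_0,C>0$, depending only on $\alpha$ and with $C\rho_0^2\leq\frac12$, such that the following holds. Let $\rM$ be a real or complex Stiefel or flag manifold, of any dimensions, with the metric \eqref{eq:metric}. Let $X_0\in\rM$ and $\rho\leq\rho_0$, and let $\mu$ be supported in
$$\{\Exp_{X_0}\eta:\|\eta\|_2\leq\rho\}.$$
Then $\mu$ has exactly one center of mass $X_*$ in $\rM$. All logarithms in the iteration \eqref{eq:iter} started at $X_0$ are unique, and for suitable Stiefel representatives
$$\|X_k-X_*\|_2\leq4\rho\,(C\rho^2)^k .$$
\end{theorem}
\begin{proof}
In this proof all norms are spectral, and all constants and radii depend only on $\alpha$. The linear maps $\Delta$ and $\xi\mapsto\hat\xi$ have norms at most $1$ and $1+|2\alpha-1|$. On $\ft$-antisymmetric matrices consider
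$$\Psi(\zeta)=\log\bigl(E(\zeta-\Delta\zeta)\exp(\Delta\zeta)\bigr),$$
with the principal matrix logarithm. Its differential at $0$ is the identity. It is composed of the two linear maps and the power series of $\exp$ and $\log$. The spectral norm is submultiplicative, so the derivatives of $\Psi$ up to order three are bounded by a constant on a ball of constant radius. By the quantitative inverse function theorem in normed spaces, the same is true of $\Psi^{-1}$.

For small $\xi,u\in\fm$, put
$$\tau(\xi,u)=(1-\Delta)\Psi^{-1}\bigl(\log(E(u)^{-1}E(\xi))\bigr)\in\fm .$$
Then $E(\xi)H=E(u)E(\tau(\xi,u))H$, and $\tau$ has bounded derivatives up to order three. Also $\tau(\xi,0)=\xi$ and $\tau(u,u)=0$. By the first identity and Taylor's formula,
$$\tau(\xi,u)=\xi+Lu+L_1(\xi,u)+L_2(u,u)+O\bigl((\|\xi\|+\|u\|)^2\|u\|\big),$$
with $L$ linear and $L_1,L_2$ bounded bilinear. The second identity gives $L=-1$ and $L_2(u,u)=-L_1(u,u)$. Thus
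\begin{equation}\label{eq:taylor}
\tau(\xi,u)=\xi-u+L_1(\xi-u,u)+O\bigl((\|\xi\|+\|u\|)^2\|u\|\bigr).
\end{equation}

Write $X_0=x_0H$ and each data point as $y=x_0E(\xi_0(y))H$, with $\|\xi_0(y)\|\leq2\rho$. Define
$$u_k=\int\xi_k\,d\mu,\qquad x_{k+1}=x_kE(u_k),\qquad\xi_{k+1}(y)=\tau(\xi_k(y),u_k).$$
Then $y=x_kE(\xi_k(y))H$ for all $k$. Let $r_k=\sup_y\|\xi_k(y)\|$, so that $\|u_k\|\leq r_k$. When \eqref{eq:taylor} is integrated with $u=u_k$, both the linear and the quadratic terms vanish. So, as long as $r_k$ is below a small constant,
$$\|u_{k+1}\|\leq C_1r_k^2\|u_k\|,\qquad\|\xi_{k+1}(y)-\xi_k(y)\|\leq2\|u_k\|.$$
Put $C=100C_1$. Choose $\rho_0$ so that $10\rho_0$ is below that small constant, $C\rho_0^2\leq\frac12$, and $10\rho_0(1+|2\alpha-1|)\leq\kappa/5$. By induction,
$$r_k\leq2\rho+2\sum_{j<k}\|u_j\|\leq10\rho,\qquad\|u_k\|\leq2\rho\,(C\rho^2)^k .$$
By Lemma~\ref{lem:lower}, $\xi_k(y)$ represents the unique logarithm of $y$ at $x_kH$. So $X_k=x_kH$ is the sequence \eqref{eq:iter}.

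Since $\|x_{k+1}-x_k\|\leq\|u_k\|$, the matrices $x_k$ converge to some $x_*$, with the stated error bound. The $\xi_k$ converge uniformly to some $\xi_*$. We have $y=x_*E(\xi_*(y))H$, $\|\xi_*\|\leq10\rho$ and $\int\hat\xi_*\,d\mu=0$. Integrating \eqref{eq:lower} gives
$$F(x_*vH)\geq F(x_*H)+\tfrac\kappa{16}\|v-I\|_F^2$$
for all $v$ with $\Delta v\succeq0$. Hence $X_*=x_*H$ is the unique center of mass.
\end{proof}

Take $A=0$ and let all singular values of $R$ equal $\rho_0$. By Lemma~\ref{lem:lower}, the corresponding point is at distance $\rho_0\sqrt{\min(p,n-p)}$ from $X_0$. For $n\geq2p$ this is a fixed fraction of the diameter, which is of order $\sqrt p$ (see \cite{MAM}). The rate $C\rho^2$ is small when the tangent vectors have spread-out spectra, even if they are long. This is consistent with the gain of nearly two digits per step reported in \cite{Nguyen}.

\section{Linearly independent frames}\label{sec:thin}

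When $n\geq Np$, a generic set of $N$ frames has independent columns. In that case no clustering is needed, provided $\alpha\geq1$. The stacking argument below is related to the convexity used by Sandier and Shafrir \cite{SS} for harmonic maps into a hemisphere.

\begin{theorem}\label{thm:thin}
Let $\alpha\geq1$, and let $Y_1,\dots,Y_N\in\St{\KK}{p}{n}$ be such that $[Y_1\ \cdots\ Y_N]$ has rank $Np$. Then for all positive weights their center of mass is unique. For every $\alpha<1$ and $p\geq2$, this statement is false in $\St{\R}{p}{2p}$ with $N=2$.
\end{theorem}
\begin{proof}
Let $\mathcal W$ be the column span of $[Y_1\ \cdots\ Y_N]$. Embed $\KK^n$ isometrically in $\KK^{n'}$, $n'\geq n$. Let $X$ be a center of mass in $\St{\KK}{p}{n'}$, and let $\gamma_j:[0,1]\to\St{\KK}{p}{n'}$ be minimizing geodesics from $X$ to $Y_j$. We claim that all their columns lie in $\mathcal W$.

The curves $\gamma_j$ minimize the weighted energy with a free common initial point, so $\sum_jw_j\dot\gamma_j(0)=0$. By \eqref{eq:momentum}, the matrix
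$$m_j=\dot\gamma_j\gamma_j^\ft-\gamma_j\dot\gamma_j^\ft+(2\alpha-2)\gamma_j(\gamma_j^\ft\dot\gamma_j)\gamma_j^\ft$$
is constant in $t$. At $t=0$ it is linear in $\dot\gamma_j(0)$, so $\sum_jw_jm_j=0$. For a vector $e\perp\mathcal W$, evaluating at $t=1$ gives
$$0=\sum_jw_jm_je=-\sum_jw_jY_j\,\dot\gamma_j(1)^\ft e .$$
By independence, $\dot\gamma_j(1)^\ft e=0$ for every $j$. So the columns of $\gamma_j(1)$ and $\dot\gamma_j(1)$ lie in $\mathcal W$, and by the geodesic formula so do those of $\gamma_j(t)$. This proves the claim. It also shows that the minimum of $F$ is the same for $n'$ as for $n$.

Now let $X$ and $\tilde X$ be two centers in $\St{\KK}{p}{n}$, with minimizing geodesics $\gamma_j$ and $\tilde\gamma_j$ to $Y_j$. Put $A_j=\gamma_j^\ft\dot\gamma_j$ and $\tilde A_j=\tilde\gamma_j^\ft\dot{\tilde\gamma}_j$. The curve $\frac1{\sqrt2}\left[\begin{smallmatrix}\gamma_j\\\tilde\gamma_j\end{smallmatrix}\right]$ lies in $\St{\KK}{p}{2n}$. By \eqref{eq:metric}, its square speed is
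$$\tfrac12\|\dot\gamma_j\|_F^2+\tfrac12\|\dot{\tilde\gamma}_j\|_F^2+(\alpha-1)\bigl\|\tfrac12(A_j+\tilde A_j)\bigr\|_F^2\leq\tfrac12|\dot\gamma_j|^2+\tfrac12|\dot{\tilde\gamma}_j|^2,$$
since $\alpha\geq1$. It ends at the image of $Y_j$ under the diagonal isometric embedding $\KK^n\to\KK^{2n}$. Hence $\frac1{\sqrt2}\left[\begin{smallmatrix}X\\\tilde X\end{smallmatrix}\right]$ is a center of the embedded data. By the claim its columns lie in the diagonal, so $X=\tilde X$.

Now let $\alpha<1$. Put $Y(s)=\left[\begin{smallmatrix}\cos s\,I_p\\\sin s\,I_p\end{smallmatrix}\right]$, and take $Y(0)$ and $Y(t)$ with equal weights, $0<t<\pi$. Their columns are independent. The isometries $Y\mapsto\diag(U,U)YU^\ft$, $U\in\mathrm O(p)$, have exactly the points $Y(s)$ as common fixed points. If the center is unique, then so is the minimizing geodesic, because distinct minimizing geodesics have distinct midpoints. That geodesic is then fixed by these isometries, so $d(Y(0),Y(t))=t\sqrt p$.

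However, we can join $Y(0)$ to $-Y(0)$ by rotating two columns through $\pi$ in their own plane, and moving the others along $Y(s)$. This curve has length $\pi\sqrt{p-2+2\alpha}<\pi\sqrt p$. So the center is not unique for $t$ close to $\pi$.
\end{proof}

\section{Conclusion}

On compact symmetric spaces, among them the Grassmann manifolds and the orthogonal and unitary groups, the center of mass is unique up to half the distance to the cut locus in every direction, and this cannot be improved. On all Stiefel and flag manifolds, global uniqueness and fast convergence of the gradient iteration hold in a spectral ball of dimension-free radius. In both cases the admissible spread of the data can be comparable to the diameter, where the classical theory is limited by the injectivity radius.

For the nonsymmetric manifolds we have not found the optimal region. The constant $\rho_0$ in Theorem~\ref{thm:flag} has not been optimized, and we do not claim that the factor one half holds there. Finding the best spectral radius as a function of $\alpha$ remains open.

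\end{document}
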